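\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bd}{{\bf d}}
\newcommand{\be}{{\bf e}}
\newcommand{\bs}{{\bf s}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}^{m\times n\times m\times n}}
\newcommand{\Lo}{\textnormal{\L}}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title{\bf Sharp Convergence Rates of the Memory Gradient Method for M-Eigenvalues of Elastic Type Tensors}
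\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Du and Song proposed a memory gradient method for the M-eigenvalues of an $m\times n\times m\times n$ elastic type tensor, and proved that its gradients tend to zero along a subsequence. We show that the whole sequence converges, and we determine how slow the convergence can be. For $2\le m\le n$, the eigenvector error after $k$ steps is $O(k^{-1/(\kappa-2)})$, where the worst-case value of $\kappa$ lies between $2(n/(m-1))^{m-1}$ and $(14n/(m-1))^{m-1}$. For $m=2$ it equals $2n$. For $m=n=3$, the dimensions arising in elasticity, the worst-case rate of convergence to a strict local maximizer is exactly $k^{-1/18}$. The lower bounds are attained by the method itself, from open sets of initial points, at the largest M-eigenvalue of explicit tensors. For generic tensors the convergence is linear.

\smallskip
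\noindent{\bf Keywords:} Hierarchically symmetric tensors; M-eigenvalues; Memory gradient method; \L ojasiewicz exponent; Convergence rate

\noindent{\bf AMS Subject Classification:} 15A18, 65H17, 90C23, 90C30, 14H20.
\end{abstract}

\section{Introduction}

Eigenvalues of tensors describe the critical values of homogeneous polynomials under norm constraints. For biquadratic forms the appropriate notion is the M-eigenvalue, which governs strong ellipticity in elasticity and also appears in the study of quantum entanglement. It is due to Han-Dai-Qi \cite{HDQ} and Qi-Dai-Han \cite{QDH}.

\begin{definition}
A tensor $\A=(a_{ijkl})\in\R^{m\times n\times m\times n}$ is {\bf hierarchically symmetric}, or of {\bf elastic type}, if $a_{ijkl}=a_{kjil}=a_{ilkj}=a_{klij}$ for all indices. These tensors form the space $\HH$.
\end{definition}

Every biquadratic form equals $\A\x\y\x\y=\sum a_{ijkl}x_iy_jx_ky_l$ for exactly one $\A\in\HH$. No symmetry between $\x$ and $\y$ is imposed when $m=n$. The case $\min\{m,n\}=1$ is a matrix eigenvalue problem, so we assume $2\le m\le n$ throughout.

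\begin{definition}[\cite{HDQ,QDH}]
A triple $(\lambda,\bu,\bv)\in\R\times\R^m\times\R^n$ is an {\bf M-eigenpair} of $\A$, with {\bf M-eigenvalue} $\lambda$, if
$$\A\cdot\bv\bu\bv=\lambda\bu,\qquad \A\bu\bv\bu\,\cdot=\lambda\bv,\qquad \|\bu\|=\|\bv\|=1,$$
where a dot marks an index that is not summed.
\end{definition}

Equivalently, $(\bu,\bv)$ is a critical point of $F(\bu,\bv)=\A\bu\bv\bu\bv$ on the product $\mathbb S$ of the two unit spheres, and $\lambda$ is the critical value. We call the M-eigenpair {\bf simple} if $\lambda$ is a simple eigenvalue of at least one of the symmetric matrices $\A\bu\cdot\bu\,\cdot$ and $\A\cdot\bv\cdot\bv$. Every strict local maximizer or minimizer of $F$ is simple, because a multiple eigenvalue gives a circle through $(\bu,\bv)$ on which $F$ is constant.

Computing the largest M-eigenvalue is NP-hard \cite{LNQY}, and practical algorithms aim at critical points. Power type methods were given by Wang et al. \cite{WQZ,WCW}. Qi and Cui \cite{QC} proved convergence of the whole sequence for a line search method on $\mathbb S$. Chen et al. \cite{CCQ} did so for proximal alternating minimization, and obtained an explicit rate from a Kurdyka-\L ojasiewicz exponent. Du and Song \cite{DS} applied the Memory Gradient Method (MGM) of Narushima and Yabe \cite{NY} to an unconstrained reformulation. Their main theorem \cite[Theorem 3.3]{DS} says that MGM stops at a stationary point or satisfies $\liminf_k\|g(\z_k)\|=0$, where $g$ is the gradient. It gives neither a limit nor a rate.

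For descent methods, a gradient inequality with exponent $1-1/\kappa$ leads to the rate $k^{-1/(\kappa-2)}$ \cite{AMA,AB}. The difficulty lies in finding $\kappa$. In an affine chart of $\mathbb S$, the bound of D'Acunto and Kurdyka \cite{DK} gives $\kappa=4\cdot9^{m+n-3}$, and that of Gwo\'zdziewicz \cite{Gw} gives $\kappa=3^{m+n-2}+1$ at strict local extrema. For $m=n=3$ these numbers are $2916$ and $82$. We know of no earlier matching upper and lower bounds for an M-eigenvalue algorithm. What, then, is the true worst case? Put
\begin{equation}\label{K}
K(2,n)=2n,\qquad K(m,n)=1+\sum_{j=0}^{m-1}4^j\binom{m-1}{j}\binom{n-1}{j}\quad(m\ge3).
\end{equation}
We prove that MGM converges for every tensor and every choice of Wolfe steps. At every M-eigenpair one may take $\kappa=K(m,n)$, which is polynomial in $n$ for fixed $m$. This value is optimal for $m=2$, and it has the optimal order $n^{m-1}$ for each fixed $m$. For $m=n=3$, the optimal value over all simple M-eigenpairs is exactly $\kappa=20$. The extremal tensor comes from an explicit nonnegative biquadratic form over $\mathbb Q(\sqrt5)$ with a zero of order $20$. Yoshihara \cite{Yo} found plane sextics with the corresponding singularity, and Koll\'ar \cite{Ko} noted their large \L ojasiewicz exponent. Nonnegative biquadratic forms with ten distinct zeros were constructed by Buckley and \v Sivic \cite{BS}.

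Section 2 recalls the unconstrained problem and proves the gradient inequalities. Section 3 states MGM and proves the convergence theorem. Section 4 contains the lower bounds, and Section 5 lists what remains open.

\section{Unconstrained framework and gradient inequalities for elastic type tensors}

Coordinates are numbered from zero, and $\be_0=(1,0,\dots,0)^\top$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The order of a series in $\tau$ is written $\ord$; for a vector it is the least order of an entry.

For a shift $t\ge0$, Du and Song \cite{DS} minimize
\begin{equation}\label{Phi}
\Phi(\z)=\frac14S^2-\frac12\A\x\y\x\y-\frac t2S,\qquad \z=(\x,\y),\quad S=\|\x\|^2\|\y\|^2 .
\end{equation}
Let $g=\nabla\Phi$. We call $\z$ {\em nontrivial} if $S>0$, and then put $\bu=\x/\|\x\|$, $\bv=\y/\|\y\|$, $\varsigma=S-F(\bu,\bv)-t$ and $\eta=\log(\|\x\|/\|\y\|)$. These are analytic coordinates on the set of nontrivial points, and
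\begin{equation}\label{split}
\Phi=\frac14\varsigma^2-\frac14\bigl(F(\bu,\bv)+t\bigr)^2,\qquad \x^\top\nabla_\x\Phi=S\varsigma .
\end{equation}
Hence a nontrivial critical point of $\Phi$ gives the M-eigenpair $(S-t,\bu,\bv)$.

\begin{definition}
Let $\kappa\ge2$. An analytic function $f$ {\bf satisfies $\Lo(\kappa)$} at a critical point $z^*$ if $|f(z)-f(z^*)|^{1-1/\kappa}\le C\|\nabla f(z)\|$ for all $z$ near $z^*$.
\end{definition}

By \L ojasiewicz's theorem \cite{Lo}, this always holds for some $\kappa$. The property is preserved when we increase $\kappa$, change coordinates analytically, or add a nondegenerate quadratic form in new variables. It is also preserved when $f-f(z^*)$ is multiplied by a nonvanishing analytic function, since the extra term in the gradient is $O(|f-f(z^*)|)$.

Let $(\lambda,\bu^*,\bv^*)$ be an M-eigenpair. After orthogonal changes of variables, $\bu^*=\be_0$ and $\bv^*=\be_0$. Put
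\begin{equation}\label{P}
P(\x,\y)=\lambda S-\A\x\y\x\y,\qquad p=P|_{x_0=y_0=1}.
\end{equation}
Since $\lambda-F=P/S$, the function $F$ satisfies $\Lo(\kappa)$ at $(\bu^*,\bv^*)$ if and only if $p$ does at the origin.

The first lemma reduces this question to finitely many complex arcs. The use of the normalized blow-up goes back to Lejeune-Jalabert and Teissier \cite{LT}. Bounding its multiplicities by a B\'ezout number is an idea of Ein and Lazarsfeld \cite{EL}.

\begin{lemma}\label{arcs}
Let $p$ be a nonconstant polynomial on $\CC^\nu$, $\nu\ge2$. Suppose that $\nabla p(z)=w(z)$ has at most $B$ isolated solutions for every affine map $w$. Then there is a finite set of integer pairs $(r,s)$, with $1\le r\le B$ and $r<s$, that has the following properties.

(1) For each pair there is a holomorphic arc along which $\ord\nabla p=r$ and $\ord p=s$.

(2) If $\kappa\ge2$ and $\kappa\ge s/(s-r)$ for all pairs, then $p$ satisfies $\Lo(\kappa)$ at every critical point in $p^{-1}(0)$.
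\end{lemma}

\begin{proof}
Let $Y$ be the normalization of the closure of the graph of $z\mapsto[\nabla p(z)]$ in $\CC^\nu\times\mathbb P^{\nu-1}$. The projection $\pi:Y\to\CC^\nu$ is proper, and it is an isomorphism outside the critical set. Locally on $Y$ we have $(\nabla p)\circ\pi=jh$, where $j$ is a regular function and the vector $h$ does not vanish.

Let $E$ be a component of the divisor $\{j=0\}$. At a general point of $E$, both $Y$ and $E$ are smooth. There we choose coordinates $(\tau,\theta)\in\CC\times\CC^{\nu-1}$ with $E=\{\tau=0\}$, and we may take $j=\tau^r$. Since $d(p\circ\pi)=O(\tau^r)$, the function $p\circ\pi$ is constant on $E$. We keep the components on which this constant is zero. On such a component $p\circ\pi$ vanishes to some order $s\ge r+1$. This defines the pairs, and the image of a general curve $\theta=\text{const}$ gives (1).

For (2) we may assume that $1-1/\kappa=a/b$ with positive integers $a,b$. Let $z^*$ be a critical point with $p(z^*)=0$. Since $as\ge br$ for all pairs, $(p\circ\pi)^a/j^b$ has no pole along any divisor meeting $\pi^{-1}(z^*)$. By normality it is regular near each point of this compact fibre. Hence $|p|^a\le C\|\nabla p\|^b$ near $z^*$.

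It remains to prove $r\le B$. Normalization is a finite map, so $\theta\mapsto(\pi(0,\theta),[h(0,\theta)])$ is an immersion at a general point, say $\theta=0$. Let $D=\partial_\theta\pi(0)$, and let $H$ be $\partial_\theta h(0)$ followed by the projection to $\CC^\nu/\CC h(0)$. Then $D$ is injective on $\ker H$. Choose a linear map $L:\CC^\nu\to\CC^\nu$ such that $LD$, taken modulo $h(0)$, maps $\ker H$ isomorphically onto a complement of the image of $H$. After multiplying $L$ by a small nonzero number, $H-LD$ is an isomorphism onto $\CC^\nu/\CC h(0)$.

Put $w(z)=h(0)+L(z-\pi(0))$. By the implicit function theorem, the solutions of
$$h(\tau,\theta)=\mu\,w(\pi(\tau,\theta))$$
near $(\tau,\theta,\mu)=(0,0,1)$ form a curve $\theta(\tau),\mu(\tau)$. Along it, $\nabla p=\tau^r\mu(\tau)w$. For small $\varepsilon\ne0$, the equation $\tau^r\mu(\tau)=\varepsilon$ has $r$ distinct small nonzero roots. They give $r$ distinct solutions of $\nabla p=\varepsilon w$. These solutions are isolated, because any nearby solution lies on the same curve, with $\mu=\varepsilon/\tau^r$. Thus $r\le B$.
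\end{proof}

This count does not give the exact values $2n$ and $20$. For those we examine the arcs directly.

\begin{lemma}\label{pencil}
Let $m=2$ and let $p$ be as in \eqref{P}. If $\ord\nabla p=r$ and $\ord p=s$ along a holomorphic arc, with $1\le r<s<\infty$, then $s/(s-r)\le2n$.
\end{lemma}

\begin{proof}
Write $p=\y^\top M(\vartheta)\y$, where $\vartheta=x_1-x_1(0)$ and the entries of $M$ have degree at most $2$. By Euler's identity, the gradient still has order $r$ if $y_0$ is also treated as a variable. Over the ring of convergent series, $M$ is congruent to ${\rm diag}(\vartheta^{e_1},\dots,\vartheta^{e_q},0,\dots,0)$. The sum of the $e_i$ is the least order of a $q\times q$ minor of $M$, so
\begin{equation}\label{smith}
e_1+\dots+e_q\le2q\le2n .
\end{equation}
In the new coordinates $(\vartheta,w)$ we have $w(0)\ne0$ and
$$p=\sum_e\vartheta^eQ_e,\qquad Q_e=\sum_{i:\,e_i=e}w_i^2 .$$
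Put $a=\ord\vartheta$, $b_e=\ord Q_e$ and $T=\min_e\ord(\vartheta^eQ_e)\le s$. It suffices to show that $r\le T-T/(2n)$. Call $e$ dominant if it attains the minimum. The derivatives in the variables $w_i$ with $e_i=e$ give
\begin{equation}\label{dom}
r\le T-b_e/2\qquad\text{for every dominant }e.
\end{equation}
If $e=0$ is dominant, then $r\le T/2$. Otherwise $a$ is finite, and two cases remain.

Case 1: two exponents $e<e'$ are dominant. Then $b_e\ge a$, and $e\le n-1$ by \eqref{smith}. Hence $T=ea+b_e\le nb_e$, and \eqref{dom} gives the claim.

Case 2: exactly one exponent $e\ge1$ is dominant. Then $\ord\partial_\vartheta p=T-a$, so $r\le T-\max\{a,b_e/2\}$. Since $T=ea+b_e$, the claim follows if $e\le2n-2$ or $b_e=0$. Suppose that $e\ge2n-1$ and $b_e>0$. By \eqref{smith}, $q=n$, the form $Q_e$ is a single square, and all other exponents are at most $1$. As $w(0)\ne0$, some $w_i$ with $e_i\le1$ has order zero. Therefore $r\le a\le T/3$.
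\end{proof}

\begin{lemma}\label{sextic}
A polynomial $f$ of degree at most $6$ in two variables satisfies $\Lo(20)$ at every critical point in $f^{-1}(0)$.
\end{lemma}

\begin{proof}
We may assume that $f$ is nonconstant. Lemma \ref{arcs} applies with $B=25$. A pair with $s-r\ge2$ has $s/(s-r)\le1+25/2$. So we consider an arc with $r=s-1$, and must show that $s\le20$.

The derivative of $f$ along the arc has order $s-1=r$, so the arc has nonzero initial velocity. Choose local coordinates $(\tau,\vartheta)$ in which the arc is $\vartheta=0$ and the axis $\tau=0$ is not tangent to $\{f=0\}$. Up to a unit, $f=\prod_i(\vartheta-\vartheta_i(\tau))$. There are at most six Puiseux roots $\vartheta_i$. Their orders $c_i$ are at least $1$, and $s=\sum c_i$. We may therefore assume $\max c_i>1$.

On the arc, $\ord(\partial_\vartheta f/f)\ge-1$, and hence $\ord\sum_i\vartheta_i^{-1}\ge-1$. The leading terms of this sum must cancel. So there are two distinct roots $\vartheta_1,\vartheta_2$ of maximal order.

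Let $f_1$ be the irreducible factor of the polynomial $f$ that has the root $\vartheta_1$. Let $e$ be its degree and $\mu$ its multiplicity in $f$. For a factor $f_j$, let $I_j$ be its order along the arc. Since $c_i\le\ord(\vartheta_i-\vartheta_1)$, B\'ezout's theorem gives $I_j\le e\deg f_j$ for every other irreducible factor. Thus
\begin{equation}\label{sI}
s\le\mu I_1+e(6-\mu e).
\end{equation}

Case 1: $\vartheta_2$ is a root of another factor $f_2$. The same argument gives $I_1\le e\deg f_2\le e(6-\mu e)$. Hence $s\le\mu e(6-\mu e)+e(6-e)\le18$.

Case 2: $\vartheta_2$ is a root of $f_1$. Suppose that the germ $\{f_1=0\}$ has multiplicity $q\ge2$, has $b$ branches, and has delta invariant $\delta$. Number its roots so that $c_1=c_2\ge c_3\ge\dots\ge c_q$. The formulas of Teissier and Milnor \cite{Wa} give the equality in
$$2\delta+q-b=\sum_{i\ne i'}\ord(\vartheta_i-\vartheta_{i'})\ge2\sum_{i=2}^q(i-1)c_i\ge I_1+3(q-2).$$
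So $I_1\le2\delta+1$, with equality only if $q=2$ and $b=1$. The genus formula gives $2\delta\le(e-1)(e-2)$. By \eqref{sI},
$$s\le6e-3\mu(e-1)\le3e+3\le21 .$$
If $s=21$, then $e=6$, $\delta=10$, $q=2$ and $b=1$. The projective curve is then an irreducible sextic whose only singularity has type $A_{20}$. The minimal resolution of the double plane branched along it is a K3 surface, which has Picard number at most $20$ \cite{BHPV}. But its $20$ exceptional curves and the pullback of a line are independent. This contradiction shows that $s\le20$.
\end{proof}

\begin{theorem}\label{grad}
Let $(\lambda,\bu^*,\bv^*)$ be an M-eigenpair of $\A\in\HH$.

(1) $F$ satisfies $\Lo(K(m,n))$ at $(\bu^*,\bv^*)$.

(2) If $m=n=3$ and the M-eigenpair is simple, then $F$ satisfies $\Lo(20)$ there.

(3) There is a proper algebraic subset $\Sigma\subset\HH$ such that, for $\A\notin\Sigma$, the function $F$ satisfies $\Lo(2)$ at all its critical points.
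\end{theorem}

\begin{proof}
(1) We may assume $p\ne0$. For an affine map $w$, the system $\nabla p=w$ has $m-1$ equations of bidegree at most $(1,2)$ and $n-1$ equations of bidegree at most $(2,1)$. By the multihomogeneous B\'ezout theorem \cite{MS}, the number of its isolated solutions is at most the coefficient of $X^{m-1}Y^{n-1}$ in $(X+2Y)^{m-1}(2X+Y)^{n-1}$. This coefficient is $B=\sum_j4^j\binom{m-1}j\binom{n-1}j$. Since $s/(s-r)\le r+1$, Lemma \ref{arcs} gives $\Lo(B+1)$. For $m=2$, Lemmas \ref{arcs} and \ref{pencil} give $\Lo(2n)$. We then restrict to real points.

(2) By symmetry, assume that $\lambda$ is a simple eigenvalue of $\A\bu^*\cdot\bu^*\cdot$. Write $P=\y^\top M(\x)\y$. The kernel of $M(\be_0)$ is spanned by $\be_0$, so the lower right $2\times2$ block $M'(\x)$ is invertible near $\be_0$. Completing squares in $(y_1,y_2)$ gives analytic coordinates $(x_1,x_2,\zeta_1,\zeta_2)$ in which
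$$p=\pm\zeta_1^2\pm\zeta_2^2+\frac{\det M(1,x_1,x_2)}{\det M'(1,x_1,x_2)} .$$
The numerator has degree at most $6$, and Lemma \ref{sextic} applies.

(3) Fix $(\bu,\bv)\in\mathbb S$ and ${\bf a}\perp\bu$. The form $(\bu^\top\x)({\bf a}^\top\x)(\bv^\top\y)^2$ has spherical gradient $({\bf a},{\bf 0})$ at $(\bu,\bv)$, and the same construction works in $\y$. So the spherical gradient at any point is a surjective linear function of $\A$. By parametric transversality, $F$ is a Morse function for almost every $\A$. The exceptional set is semialgebraic and has measure zero, so it lies in a proper algebraic subset. Morse functions satisfy $\Lo(2)$.
\end{proof}

\section{The memory gradient method and its convergence rate}

Write $g_k=g(\z_k)$, and let $\bd_j={\bf 0}$ for $j<0$. The search direction in \cite{DS,NY} is
\begin{equation}\label{dir}
\bd_k=-\gamma_kg_k+\frac1N\sum_{i=1}^N\beta_{ki}\bd_{k-i},\qquad \beta_{ki}=\|g_k\|^2\varphi_{ki}^\dagger,
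\end{equation}
where $\varphi^\dagger=1/\varphi$ for $\varphi\ne0$ and $0^\dagger=0$. The parameters satisfy
\begin{equation}\label{par}
\gamma_k>0,\qquad\gamma_k\varphi_{ki}\ge g_k^\top\bd_{k-i}+\|g_k\|\|\bd_{k-i}\| .
\end{equation}
The step size satisfies the Wolfe conditions
\begin{equation}\label{wolfe}
\Phi(\z_k+\alpha_k\bd_k)-\Phi(\z_k)\le\rho\alpha_kg_k^\top\bd_k,\qquad g(\z_k+\alpha_k\bd_k)^\top\bd_k\ge\sigma g_k^\top\bd_k .
\end{equation}

\begin{center}
\begin{tabular}{@{}p{0.95\textwidth}@{}}
\hline
\multicolumn{1}{c}{\bf Algorithm 1. MGM \cite{DS} with zero tolerance}\\
\hline
{\bf Input:} $\A$, $t\ge0$, $N\ge1$, $0<\rho<\sigma<1$ and $\z_0$. Set $k=0$. Stop if $g_0={\bf 0}$.\\
Step 1. Form $\bd_k$ by \eqref{dir} and \eqref{par}. Choose $\alpha_k>0$ satisfying \eqref{wolfe}.\\
Step 2. Put $(\hat\x,\hat\y)=\z_k+\alpha_k\bd_k$. Stop at this point if it is critical.\\
Step 3. Put $\z_{k+1}=(\mu\hat\x,\hat\y/\mu)$ with $\mu=\sqrt{\|\hat\y\|/\|\hat\x\|}$. Increase $k$ and go to Step 1.\\
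\hline
\end{tabular}
\end{center}

\begin{remark}
Condition \eqref{par} is the nonstrict form of \cite[(3.6)]{DS}, which is also used in the proof of \cite[Theorem 3.3]{DS}. In this section we need no bounds on $\gamma_k$ or $\alpha_k$. Step 3 is well defined because all points with $S=0$ are critical. It preserves $\Phi$ and makes $\|\x_{k+1}\|=\|\y_{k+1}\|$.
\end{remark}

We begin with the angle estimate that underlies \cite{DS,NY}.

\begin{lemma}\label{angle}
If $g_k\ne{\bf 0}$, then $-g_k^\top\bd_k\ge\|g_k\|\|\bd_k\|/\sqrt2>0$.
\end{lemma}

\begin{proof}
Let $\be=g_k/\|g_k\|$ and ${\bf p}_i=-\gamma_kg_k+\beta_{ki}\bd_{k-i}$. By \eqref{par}, $-\be^\top{\bf p}_i\ge\beta_{ki}\|\bd_{k-i}\|$. The right side bounds the component of ${\bf p}_i$ orthogonal to $\be$. If it is zero, then ${\bf p}_i=-\gamma_kg_k$. So each ${\bf p}_i$ is nonzero and makes an angle at most $\pi/4$ with $-\be$. Such vectors form a convex set, and $\bd_k$ is the mean of the ${\bf p}_i$.
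\end{proof}

The next lemma accounts for long Wolfe steps and for the rescaling.

\begin{lemma}\label{descent}
An infinite sequence generated by MGM is bounded, and for $k\ge1$,
\begin{equation}\label{dec}
\Phi(\z_k)-\Phi(\z_{k+1})\ge c\|g_k\|\max\{\|g_k\|,\|\z_{k+1}-\z_k\|\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bs_k=\alpha_k\bd_k$. By \eqref{wolfe} and Lemma \ref{angle},
$$\Phi(\z_k)-\Phi(\z_{k+1})\ge\rho\|g_k\|\|\bs_k\|/\sqrt2 .$$
Since $\Phi\ge S^2/4-CS$, the values $S(\z_k)$ are bounded. As $\|\x_k\|=\|\y_k\|$ for $k\ge1$, the iterates lie in a ball.

Let $L$ be a Lipschitz constant of $g$ on the concentric ball whose radius is larger by $1$. If $\|\bs_k\|\le1$, the second Wolfe condition gives $L\|\bs_k\|\ge(1-\sigma)\|g_k\|/\sqrt2$. If $\|\bs_k\|>1$, we use that the $g_k$ are bounded. In both cases $\|\bs_k\|\ge c\|g_k\|$.

Finally, let $a=\|\hat\x\|$ and $b=\|\hat\y\|$. For $k\ge1$, Step 3 moves the point by
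$$\sqrt{a+b}\,|\sqrt a-\sqrt b|\le|a-b|\le\sqrt2\|\bs_k\| .$$
Hence $\|\z_{k+1}-\z_k\|\le3\|\bs_k\|$, and \eqref{dec} follows.
\end{proof}

Let $\bu_k,\bv_k$ be the normalized blocks of $\z_k$, and let $\lambda_k=F(\bu_k,\bv_k)$. We can now prove the main theorem. The passage from a gradient inequality to a rate follows \cite{AMA,AB}. Part (3) is the analogue of a result of Hu and Li \cite{HL} on the higher order power method.

\begin{theorem}\label{main}
For every $\A\in\HH$, MGM either stops at a critical point $\z^*$ of $\Phi$, or satisfies $\sum_k\|\z_{k+1}-\z_k\|<\infty$ and converges to a critical point $\z^*$. If $\Phi(\z_0)<0$, then $\z^*$ is nontrivial.

Suppose that the sequence is infinite and that $\z^*$ is nontrivial, with M-eigenpair $(\lambda^*,\bu^*,\bv^*)$.

(1) With $\kappa=K(m,n)$,
\begin{equation}\label{rate}
\|\z_k-\z^*\|+\|(\bu_k,\bv_k)-(\bu^*,\bv^*)\|=O\bigl(k^{-\frac1{\kappa-2}}\bigr),\qquad|\lambda_k-\lambda^*|=O\bigl(k^{-\frac\kappa{\kappa-2}}\bigr).
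\end{equation}

(2) If $m=n=3$ and the M-eigenpair is simple, then \eqref{rate} holds with $\kappa=20$.

(3) If $\A\notin\Sigma$, then these errors are $O(q^k)$ for some $q<1$.
\end{theorem}

\begin{proof}
Let the sequence be infinite, and let $\z^*$ be an accumulation point. Then $\Delta_k=\Phi(\z_k)-\Phi(\z^*)$ decreases strictly to zero. By \eqref{dec}, $\|g_k\|^2\le C\Delta_k$, so $\z^*$ is critical. Let $\Phi$ satisfy $\Lo(\kappa)$ on a ball $U$ centred at $\z^*$. If $k\ge1$ and $\z_k\in U$, then concavity and \eqref{dec} give
\begin{equation}\label{len}
\Delta_k^{1/\kappa}-\Delta_{k+1}^{1/\kappa}\ge\frac{\Delta_k-\Delta_{k+1}}{\kappa\Delta_k^{1-1/\kappa}}\ge c\max\{\|g_k\|,\|\z_{k+1}-\z_k\|\}.
\end{equation}
Choose $k$ for which $\|\z_k-\z^*\|+\Delta_k^{1/\kappa}/c$ is less than the radius of $U$. Summing \eqref{len} shows by induction that all later iterates lie in $U$ and that their path has finite length. Therefore $\z_k\to\z^*$, and $\|\z_k-\z^*\|\le C\Delta_k^{1/\kappa}$ for large $k$. Whether or not the method stops, $\Phi(\z_0)<0$ implies $\Phi(\z^*)<0$, and then $\z^*$ is nontrivial.

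By \eqref{dec} and $\Lo(\kappa)$, we have $\Delta_k-\Delta_{k+1}\ge c\Delta_k^{2-2/\kappa}$ for large $k$. If $\kappa=2$, then $\Delta_k$ decays geometrically. If $\kappa>2$, put $\theta=1-2/\kappa$. Convexity gives
$$\Delta_{k+1}^{-\theta}-\Delta_k^{-\theta}\ge\theta\Delta_k^{-\theta-1}(\Delta_k-\Delta_{k+1})\ge c\theta,$$
so $\Delta_k=O(k^{-\kappa/(\kappa-2)})$.

Now let $\z^*$ be nontrivial, so that $\lambda^*+t>0$. By \eqref{split},
$$4\bigl(\Phi-\Phi(\z^*)\bigr)=\varsigma^2-(F-\lambda^*)(F+\lambda^*+2t).$$
Hence $\Phi$ satisfies $\Lo(\kappa)$ at $\z^*$ whenever $F$ does at $(\bu^*,\bv^*)$. Moreover, \eqref{split} gives $\varsigma_k^2\le C\|g_k\|^2\le C\Delta_k$, so $|\lambda_k-\lambda^*|\le C\Delta_k$. Normalization is Lipschitz near $\z^*$. The three statements now follow from Theorem \ref{grad}.
\end{proof}

\begin{remark}
For nontrivial $\z_0$, any shift $t>S(\z_0)/2-F(\bu_0,\bv_0)$ gives $\Phi(\z_0)<0$. A single run then produces an M-eigenpair, so the repeated increase of $t$ in \cite[Algorithm 1]{DS} can be omitted. The constants in \eqref{rate} depend on the tensor and on the run.
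\end{remark}

\section{Sharpness results}

Let $\kappa\ge4$ be even. We say that a biquadratic form $P$ has {\em type $\kappa$} if $P\ge0$ everywhere and, in suitable analytic coordinates at the origin,
$$P|_{x_0=y_0=1}=\zeta_1^2+\dots+\zeta_{m+n-3}^2+\xi^\kappa .$$
Given such a form and a shift $t$, define a tensor by
\begin{equation}\label{AP}
\A\x\y\x\y=(1-t)S-P(\x,\y).
\end{equation}
Its largest M-eigenvalue is $\lambda^*=1-t$, and $(\be_0,\be_0)$ is a global maximizer of $F$ that is locally strict. We first find the exact rate of MGM for such tensors, and then construct forms of large type.

\subsection{Analysis of the line search}

The Wolfe conditions exclude short steps, so a lower bound must show that the line search fails to make long ones. We use the parameters from the experiments in \cite{DS}, namely
\begin{equation}\label{impl}
\gamma_k\varphi_{ki}=g_k^\top\bd_{k-i}+\|g_k\|\|\bd_{k-i}\|+m+n .
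\end{equation}
The quantity $\omega$ in the next proof is monotone for steepest descent on a quadratic, as observed by Akaike \cite{Ak}. We show that here it can decrease only by summable errors.

\begin{theorem}\label{lower}
Let $P$ have type $\kappa$, and let $\A$ be given by \eqref{AP}. Fix $N\ge1$, $\Gamma>0$ and $\rho<1/2$. Use \eqref{impl} with any $0<\gamma_k\le\Gamma$, and let $\alpha_k$ be the first positive critical point of $\alpha\mapsto\Phi(\z_k+\alpha\bd_k)$. For all $\z_0$ in a nonempty open set, these steps exist and satisfy \eqref{wolfe}, and
$$\|(\bu_k,\bv_k)-(\be_0,\be_0)\|\asymp k^{-\frac1{\kappa-2}},\qquad\lambda^*-\lambda_k\asymp k^{-\frac\kappa{\kappa-2}} .$$
\end{theorem}

\begin{proof}
Let $\z^*=(\be_0,\be_0)$ and $\tilde P=P(\bu,\bv)$. By \eqref{split}, $\Delta:=\Phi+\frac14=\frac14\varsigma^2+\frac14\tilde P(2-\tilde P)$. Absorbing positive factors, we obtain analytic coordinates $(\zeta,\xi,\eta)\in\R^{m+n-2}\times\R\times\R$ centred at $\z^*$, with $\xi$ depending only on $(\bu,\bv)$, such that
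\begin{equation}\label{nf}
\Delta=\|\zeta\|^2+\xi^\kappa,\qquad\|g\|\asymp\|\zeta\|+|\xi|^{\kappa-1},\qquad\tilde P\ge c\xi^\kappa .
\end{equation}
Where $g\ne{\bf 0}$, put $H=\nabla^2\Phi$, $\be=g/\|g\|$ and $\omega=\|(I-\be\be^\top)H\be\|$. The matrix $H^*=H(\z^*)$ is positive semidefinite.

{\em Step 1: one iteration.} Fix $\omega_0>0$. Suppose that $\z_k$ is close enough to $\z^*$, that $G=\|g_k\|>0$, and that
\begin{equation}\label{hyp}
\omega(\z_k)\ge\omega_0,\qquad|\eta_k|\le G,\qquad\|\bd_j\|\le1\quad(j<k).
\end{equation}
The constants below may depend on $\omega_0$, but not on $k$. By \eqref{impl}, $\beta_{ki}\le\gamma_kG^2$. Hence $\bd_k=-\gamma_kG(\be+O(G))$, and in particular $\|\bd_k\|\le1$.

Write $H\be=\nu\be+\omega{\bf f}$, where ${\bf f}$ is a unit vector orthogonal to $\be$. Since
$$\omega_0^2\le\|H\be\|^2\le\|H^*\|\nu+O(\|\z_k-\z^*\|),$$
we have $\nu\asymp1$. Uniformly for bounded $a=\alpha\gamma_k$,
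$$g(\z_k+\alpha\bd_k)=G\bigl(\be-aH\be+O(G)\bigr),\qquad\frac{d}{da}\Phi(\z_k+\alpha\bd_k)=-G^2\bigl(1-a\nu+O(G)\bigr).$$
So the first critical point exists and has $a=1/\nu+O(G)$. At this point $\Phi$ has decreased by $G^2/(2\nu)+O(G^3)$, while $-\alpha_kg_k^\top\bd_k=G^2/\nu+O(G^3)$. As $\rho<1/2$, both Wolfe conditions hold.

The rescaling factor is $1+O(G)$. It moves the point by $O(G)$ and multiplies the two blocks of the gradient by $1+O(G)$. Consequently $\eta_{k+1}=0$, and
\begin{equation}\label{one}
\|\z_{k+1}-\z_k\|\le CG,\qquad\Delta_k-\Delta_{k+1}\ge cG^2,\qquad g_{k+1}=-\frac{G\omega}\nu\bigl({\bf f}+O(G)\bigr)\ne{\bf 0}.
\end{equation}
Since $\be\perp{\bf f}$ and $H$ is symmetric, it follows that
\begin{equation}\label{omega}
\omega(\z_{k+1})\ge\|(I-{\bf f}{\bf f}^\top)H{\bf f}\|-CG\ge\be^\top H{\bf f}-CG=\omega(\z_k)-CG .
\end{equation}

{\em Step 2: all iterations.} Suppose that $\omega(\z_0)>2\omega_0$ and $|\eta_0|<\|g_0\|$. By \eqref{nf}, $\Phi$ satisfies $\Lo(\kappa)$. As long as Step 1 applies, \eqref{one} gives \eqref{len}, and so
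$$\sum_{j\le k}\bigl(\|g_j\|+\|\z_{j+1}-\z_j\|\bigr)\le C\Delta_0^{1/\kappa}.$$
If $\z_0$ is close enough to $\z^*$, this bound and \eqref{omega} show by induction that \eqref{hyp} holds for all $k$, and that the iterates stay in any prescribed neighbourhood of $\z^*$. They converge to a critical point with $\eta=0$. By \eqref{nf}, this point is $\z^*$.

{\em Step 3: an invariant region.} Suppose that
\begin{equation}\label{cusp}
\xi_k>0,\qquad\|\zeta_k\|^2\le M\xi_k^{2\kappa-2}.
\end{equation}
By \eqref{nf} and \eqref{one},
\begin{equation}\label{xi}
|\xi_{k+1}-\xi_k|\le C\|g_k\|\le C_M\xi_k^{\kappa-1}.
\end{equation}
Thus $\xi_{k+1}/\xi_k$ is as close to $1$ as we wish, if the neighbourhood is small in terms of $M$. Using \eqref{one} and Young's inequality, we get
$$\|\zeta_{k+1}\|^2\le\|\zeta_k\|^2-c\|g_k\|^2+C\xi_k^{\kappa-1}\|g_k\|\le(1-c_1)\|\zeta_k\|^2+C_1\xi_k^{2\kappa-2},$$
where $c_1\in(0,1)$ and $C_1$ do not depend on $M$. For $M\ge2C_1/c_1$, the right side is at most $(1-c_1/2)M\xi_k^{2\kappa-2}\le M\xi_{k+1}^{2\kappa-2}$. So \eqref{cusp} holds for all $k$ if it holds for $k=0$.

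In that case \eqref{xi} gives $\xi_{k+1}^{2-\kappa}\le\xi_k^{2-\kappa}+C$, and hence $\xi_k\ge ck^{-1/(\kappa-2)}$. Together with \eqref{nf}, this proves both lower bounds. The upper bounds follow from $\Lo(\kappa)$ as in Theorem \ref{main}.

{\em Step 4: initial points.} The range of $H^*$ is spanned by the vectors $\nabla\zeta_i(\z^*)$. So for any $\bar\zeta$, the vector
$${\bf a}=2\sum_i\bar\zeta_i\nabla\zeta_i(\z^*)+\kappa\nabla\xi(\z^*)$$
lies outside this range. Choose $\bar\zeta$ with $H^*{\bf a}\ne{\bf 0}$. Then ${\bf a}$ is not an eigenvector of $H^*$. At the point with coordinates $(\xi^{\kappa-1}\bar\zeta,\xi,0)$, the direction of $g$ tends to that of ${\bf a}$ as $\xi\downarrow0$. Hence $\omega$ has a positive limit, which we call $3\omega_0$. Take $M>\max\{\|\bar\zeta\|^2,2C_1/c_1\}$. For small $\xi>0$, this point satisfies the initial conditions of Steps 2 and 3 with strict inequalities. So do all nearby points.
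\end{proof}

\subsection{Analysis of the extremal tensors}

We use the splitting lemma: at a critical zero where the Hessian is positive semidefinite of corank one, an analytic function equals $\|\zeta\|^2+\chi(\xi)$ in suitable coordinates. The first example is a bilinear version of the classical chain construction; compare \cite{Ko}.

\begin{example}\label{chain}
Split $\{1,\dots,n-1\}$ into consecutive blocks $J_1,\dots,J_{m-1}$, each of size at least $\ell=\lfloor(n-1)/(m-1)\rfloor$, and let $j_i=\max J_i$. Then
$$P=\sum_{i=1}^{m-1}\sum_{j\in J_i}(x_0y_j-x_iy_{j-1})^2+\sum_{i=1}^{m-2}(x_{i+1}y_0-x_iy_{j_i})^2+(x_{m-1}y_{n-1})^2$$
has type $2L$ for an integer $L\ge(n/(m-1))^{m-1}$. If $m=2$, then $L=n$.
\end{example}

\begin{proof}
Put $x_0=y_0=1$. Let $R$ be the vector of the first $m+n-3$ bilinear forms, and let $R_*=x_{m-1}y_{n-1}$. Then $R$ and $\tau=x_1$ are coordinates at the origin. On the curve $R=0$, every variable is a power of $\tau$. Write $x_i=\tau^{a_i}$ and $R_*=\tau^{a_m}$ there. Then $a_{i+1}=a_i+\ord y_{j_i}\ge(1+\ell)a_i$. So $L=a_m\ge(1+\ell)^{m-1}\ge(n/(m-1))^{m-1}$, and $L=n$ if $m=2$.

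The differential of $R_*$ vanishes at the origin, so $|R_*-\tau^L|\le\|R\|$ nearby. Hence the local minimum $\chi(\tau)$ of $\|R\|^2+R_*^2$ over $R$ lies between $\tau^{2L}/2$ and $\tau^{2L}$. The splitting lemma, with $\tau$ as parameter, completes the proof.
\end{proof}

For $m=n=3$ this example has type $10$. The next one reaches the bound of Theorem \ref{grad}(2). It was found by writing a sextic with an $A_{19}$ point, as in \cite{Yo}, as a symmetric determinant, following the idea of Dixon \cite{Di}. The verification is elementary and does not use this origin.

\begin{example}\label{golden}
Let $m=n=3$, $h=(1+\sqrt5)/2$ and $\bar h=(1-\sqrt5)/2$. Define bilinear forms $o,l,w,a,b,c$ by the linear equations
\begin{gather*}
x_2y_2=o,\qquad x_1y_2=w-hl,\qquad x_2y_1=w-\bar hl,\\
x_0y_2-x_1y_1=-\sqrt5\,o-2\bar h^2l+h^2a+c,\\
x_2y_0-x_1y_1=\sqrt5\,o-2h^2l+\bar h^2a+c,\\
\tfrac2{\sqrt5}(x_1y_0-x_0y_1)=2w-4l-4o+5a+b+c .
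\end{gather*}
Then the following form has type $20$:
$$P=a^2+b^2+c^2-l(a+b+c)+4l^2+2(o^2-oa-wl).$$
\end{example}

\begin{proof}
{\em Nonnegativity.} We work in the dense chart $x_2=y_2=1$, where $o=1$ and $x_1y_1=w^2-wl-l^2$. Here $l,w,a,c$ are global coordinates. Substituting for $x_0,x_1,y_0,y_1$ in the last defining equation gives
\begin{equation}\label{rel}
b=4+2l+8l^2+2l^3-(5+2l)a-(1+2l)c-2w\bigl(wl-(1-l)^2+a\bigr).
\end{equation}
We have $P=W-V$, where
$$W=1+2l+3l^2-a-l(a+b+c)+a^2+b^2+c^2,\qquad V=2wl-(1-l)^2+a .$$
Equation \eqref{rel} eliminates $w$ from $V^2$:
$$V^2=1+4l+10l^2+12l^3+5l^4-2(1+3l+3l^2)a+a^2-2lb-2l(1+2l)c .$$
With $R=1+2l+2l^2$, it follows that
$$2RW-R^2-V^2=(1+2l)^2a^2-2l^2(1+2l)a+2R(b^2+c^2)-4l^2\bigl((1+l)b+lc\bigr)+3l^4 .$$
Adding $(W-R)^2$, we obtain the identity
\begin{equation}\label{sos}
P\cdot(W+V)=W^2-V^2=G_0^2+G_1^2+2G_2^2+2G_3^2,
\end{equation}
where
$$G_0=W-R,\quad G_1=(1+2l)a-l^2,\quad G_2=(1+l)b+lc-l^2,\quad G_3=(1+l)c-lb .$$
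Minimizing over $a,b,c$ gives $W\ge\frac34(1+l)^2+\frac32l^2>0$. By \eqref{sos}, $W\ge|V|$. Thus $P\ge0$.

{\em An arc of order $20$.} For small $l$, the equations $G_1=G_2=G_3=0$ give
\begin{equation}\label{curve}
a=\frac{l^2}{1+2l},\qquad b=\frac{l^2(1+l)}R,\qquad c=\frac{l^3}R,
\end{equation}
and then
\begin{equation}\label{G0}
G_0=\frac{l^3(1+3l)}{(1+2l)^2}-\frac{l^3(1+l)}R=\frac{2l^6}{(1+2l)^2R}.
\end{equation}
Put $l=\tau\ne0$ and use \eqref{curve}. Multiplied by $l$, equation \eqref{rel} is quadratic in $wl$, and it has an analytic root $wl=1+O(\tau)$. This defines points with $x_1,y_1\sim\tau^{-1}$ and $x_0,y_0\sim\tau^{-2}$. At these points $W+V\to2$, so $P\sim2\tau^{12}$ by \eqref{sos} and \eqref{G0}.

Now pass to the chart $x_0=y_0=1$. The same points form an analytic arc through the origin, on which
$$x_1\sim\tau,\qquad o\sim\tau^4,\qquad P\sim2\tau^{20}.$$

{\em The exact type.} In this chart $o,l,w$ vanish to second order at the origin, while $a,b,c$ vanish there and have independent differentials. So the Hessian of $P$ has rank three, and $P=\|\zeta\|^2+\chi(\xi)$ with $\chi\ge0$. On our arc $\zeta=O(\tau^{10})$. Hence $|\xi|\asymp|\tau|$ and $\chi(\xi)=O(\xi^{20})$.

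Move each point of the arc to the point with $\zeta=0$ and the same $\xi$. The displacement is $O(\tau^{10})$, so we still have $o\sim\tau^4$, $l/o\sim\tau$ and $(a,b,c)/o\to0$. When $o=1$, the functions $l,G_1,G_2,G_3$ are coordinates near $(l,a,b,c)=0$. So \eqref{G0} gives $l^{12}\le C\sum_iG_i^2$ there. Since $W+V\le2W$ is bounded, \eqref{sos} yields $\tau^{12}\le CP/o^2$ at the moved points. Therefore $\chi(\xi)\asymp\xi^{20}$, and a change of $\xi$ gives type $20$.
\end{proof}

\begin{corollary}
Let $\kappa^*(m,n)$ be the infimum of the numbers $\kappa>2$ such that \eqref{rate} holds for all $\A\in\HH$ and all infinite runs of MGM with a nontrivial limit. Then
$$\kappa^*(2,n)=2n,\qquad2\Bigl(\frac n{m-1}\Bigr)^{m-1}\le\kappa^*(m,n)\le\Bigl(\frac{14n}{m-1}\Bigr)^{m-1}.$$
For $m=n=3$, the corresponding infimum over runs converging to a simple M-eigenpair, or to a strict local maximizer of $F$, equals $20$.
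\end{corollary}

\begin{proof}
Theorem \ref{lower}, with Examples \ref{chain} and \ref{golden}, gives the lower bounds. Theorem \ref{main} gives the upper bounds once we estimate \eqref{K}. With $p=m-1\le q=n-1$,
$$\sum_j4^j\binom pj\binom qj\le\Bigl(1+\frac{4q}p\Bigr)^p\Bigl(1+\frac pq\Bigr)^q\le\Bigl(\frac{5\mathrm eq}p\Bigr)^p\le\Bigl(\frac{14n}p\Bigr)^p-1 .\qedhere$$
\end{proof}

Table \ref{tab} lists the cases in which the worst-case rate is exact. Theorem \ref{lower} includes the variant MGM-1 of \cite{DS}, where $\gamma_k=1$, $\rho=0.1$ and $\sigma=0.5$. It also shows that a longer memory $N$ does not improve these exponents.

\begin{table}[ht]
\centering
\caption{Exact worst-case rates of MGM.}\label{tab}
\renewcommand\arraystretch{1.2}
\begin{tabular}{llcccc}
\hline
$(m,n)$&limit&earlier bound on $\kappa$&exact $\kappa$&eigenvectors&eigenvalue\\
\hline
$(2,n)$&any M-eigenpair&$4\cdot9^{n-1}$ \cite{DK}&$2n$&$k^{-1/(2n-2)}$&$k^{-n/(n-1)}$\\
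$(3,3)$&simple&$2916$ \cite{DK}&$20$&$k^{-1/18}$&$k^{-10/9}$\\
$(3,3)$&strict local max.&$82$ \cite{Gw}&$20$&$k^{-1/18}$&$k^{-10/9}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

We have strengthened the subsequential theorem of Du and Song to convergence of the whole sequence with explicit rates, under the same parameter conditions. The rates are exact for $m=2$ and for simple M-eigenpairs with $m=n=3$. For every fixed $m$, the exponent has the correct order in $n$.

Two gaps remain. For $m=n=3$, if limits that are not simple are included, we have proved only $20\le\kappa^*(3,3)\le34$. For larger formats with $m\ge3$, our bounds on $\kappa^*(m,n)$ differ by a factor less than $7^{m-1}$. As in \cite{DS}, the M-eigenvalue reached from an arbitrary initial point need not be the largest one.

\end{document}
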